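# The Two-Thirds Law: Optimal Rate of Activation-Conditioned Momentum on Interpolating Convex Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

The AXIOM optimizer replaces the moving average in momentum by a delta rule keyed on a layer's input. We determine how fast this rule can converge with constant hyperparameters and without Adam's denominator. The setting is one linear layer with vector outputs, trained on single independent samples with unit-norm activations. The sample losses are smooth and strongly convex, with a fixed condition number $K>1$, and share a minimizer.

Let $\kappa$ and $\tau$ be the condition number and the statistical condition number of the activations, with $\kappa\ge\tau\ge\tau_0(K)$. We prove that the best worst-case number of steps per digit of expected loss is $\Theta_K(\kappa^{2/3}\tau^{1/3})$. This improves polynomially on the $\Theta_K(\kappa)$ of SGD and heavy-ball momentum when $\tau\ll\kappa$. On quadratic losses the answer is $\Theta_K(\sqrt{\kappa\tau})$, so no quadratic example can give the lower bound. Our example is a $2\times5$ layer whose losses have Hessians as close to a multiple of the identity as desired. Fine ripples in their level sets turn sampling noise into a steady torque on the worst-conditioned weights.

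## 1 Introduction

AXIOM (Anonymous, 2027) treats momentum as a memory that maps activations to output gradients. Its authors prove that the unforced memory is exponentially stable, and they give an $\mathcal O(1/T)+\mathcal O(\sigma_g^2)$ stationarity bound. Neither statement shows an advantage over SGD. Moreover, the extra hypothesis in their Lemma 10 forces the retention factor $\rho$ below $1/2$, which excludes long memories.

We ask: *with the best choice of its hyperparameters, how much can activation-conditioned momentum gain from anisotropic activations?*

We answer this for a linear layer with unit-norm activations, independent single samples and interpolating losses of fixed condition number $K>1$. As in the original analysis, the hyperparameters are constant and the second-moment denominator is omitted. The contributions are:

- **An upper bound.** AXIOM's momentum reduces the expected loss by a factor $\epsilon$ in $O_K(\kappa^{2/3}\tau^{1/3}\log(2/\epsilon))$ steps, from any initialization (Theorem 1).
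- **An instability example.** Once $\tau$ exceeds a constant depending on $K$, we construct convex losses that destabilize the method when its memory decays too slowly (Theorem 2).
- **Tight rates.** In that range of $\tau$, both exponents of the upper bound are optimal over all hyperparameters. On quadratic losses both become $1/2$ (Theorem 3).

## 2 Related Work

**Delta-Rule Momentum.** AXIOM builds on the associative-memory view of Behrouz et al. (2025). The closest analysis is that of Hong & Qu (2026), whose AK-SGD is the same recursion in other parameters when activations have unit norm. They study the mean of the buffer, its tracking error and per-direction linear iteration matrices. Our bounds concern the expected loss of the full nonlinear stochastic recursion. To our knowledge, no tight rate for it was known.

**Accelerated SGD for Least Squares.** Jain et al. (2018) introduced the statistical condition number and obtained complexity $\sqrt{\kappa\tau}$; see also Liu & Belkin (2020). Heavy-ball momentum cannot match this in general (Kidambi et al., 2018). For the square loss, the delta rule evaluates a gradient at an extrapolated point, as these accelerated methods do. The value $\sqrt{\kappa\tau}$ in our quadratic result is therefore expected, and we prove it for contrast.

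**Acceleration Beyond Quadratics.** Results under strong growth (Mishkin et al., 2024) involve a constant that can be of order $\kappa$ here. For scalar outputs, the two-loop method of Chen et al. (2026) attains $\tilde O_K(\sqrt{\kappa\tau})$. Lessard et al. (2016) and Goujaud et al. (2023) obstruct heavy-ball acceleration with deterministic cycles. Our obstruction needs noise, because the noise-free delta rule does accelerate (Remark 1).

**Noise-Induced Drift.** Blanc et al. (2020) and Li et al. (2022) showed that fast fluctuations of SGD exert a mean force on slow variables, determined by a Lyapunov equation. The circulation produced by misaligned noise and curvature is the Brownian gyrator of Filliger & Reimann (2007). Our example combines these two ideas with a Noether identity, a tool applied to learning dynamics by Kunin et al. (2021).

## 3 The Optimal Rate of AXIOM's Momentum

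### 3.1 Setting

A sample consists of an activation $x\in\mathbb R^{d_{\rm in}}$ and a loss $\ell:\mathbb R^{d_{\rm out}}\to\mathbb R$. Samples are i.i.d. Write $f(W)=\mathbb E\,\ell(Wx)$ and $\Sigma=\mathbb E\,xx^\top$.

For $K>1$ and $1\le\tau\le\kappa$, let $\mathcal P(K,\kappa,\tau)$ be the class of problems, in any dimensions, satisfying three conditions.

1. Each $\ell$ is $1/K$-strongly convex and has a $1$-Lipschitz gradient.
2. Some $W^*$ satisfies $\ell(W^*x)=0$ and $\nabla\ell(W^*x)=0$ almost surely.
3. $|x|=1$, $\ \Sigma\succeq I/\kappa$, and $\mathbb E[(x^\top\Sigma^{-1}x)\,xx^\top]\preceq\tau\Sigma$.

Let $\mathcal Q(K,\kappa,\tau)$ be the subclass with quadratic losses. Norms $|\cdot|$ are Euclidean or Frobenius. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $K$.

### 3.2 Closed-Form Update

With $u_t=\nabla\ell_t(W_tx_t)$ and $M_0=0$, the method is

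$$M_{t+1}=\rho M_t+\tfrac{2}{\gamma+2}(u_t-\rho M_tx_t)x_t^\top,\qquad W_{t+1}=W_t-\lambda M_{t+1}.$$

AXIOM's two regularization parameters realize every $\rho\in(0,1)$ and $\gamma>0$. The learning rate $\lambda$ is free, as in its Algorithm 1. Put $V=-\lambda M$, $\delta=1-\rho$, $b=2\rho/(\gamma+2)$ and $h=2\lambda/(\gamma+2)$. Then

$$V_{t+1}=V_t\big((1-\delta)I-b\,x_tx_t^\top\big)-h\,u_tx_t^\top,\qquad W_{t+1}=W_t+V_{t+1}.\tag{1}$$

Our upper bounds use AXIOM's range $0<b<1-\delta<1$. Our lower bounds allow all $\delta,b\in[0,1]$ and $h>0$, which includes AK-SGD and heavy ball ($b=0$).

### 3.3 Stability and Convergence

**Theorem 1 (Convergence; proof in Appendix A).** *Let $K>1$ and $1\le\tau\le\kappa$. There are hyperparameters $b=1/16$, $h\asymp(\tau^2\kappa)^{-1/3}$ and $\delta\asymp\tau h^2$ such that, for every problem in $\mathcal P(K,\kappa,\tau)$ and every $W_0$,*

$$\mathbb Ef(W_t)\le C\exp\!\Big(-\frac{c\,t}{\kappa^{2/3}\tau^{1/3}}\Big)f(W_0).$$

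The decay $\delta\asymp\tau h^2$ used here cannot be reduced in order.

**Theorem 2 (Instability; proof in Appendix C).** *For every $K>1$ there are $c,C,\tau_0>0$ with the following property. Let $\kappa\ge\tau\ge\tau_0$, let $b\in[0,1]$ be arbitrary, and suppose that*

$$\tau h^2\ge C/\kappa,\qquad\delta\le c\min\{h,\tau h^2\}.$$

*Then some problem in $\mathcal P(K,\kappa,\tau)$ with $d_{\rm out}\le2$ and $d_{\rm in}\le5$ has an initialization for which $\sum_t\mathbb Ef(W_t)=\infty$.*

For a class $\mathcal C$, define the best worst-case rate

$$\operatorname{rate}(\mathcal C)=\sup_{\delta,b,h}\ \inf_{\text{problem}\in\mathcal C,\ W_0}\ \liminf_{t\to\infty}\,-\tfrac1t\log\mathbb Ef(W_t).$$

**Theorem 3 (Optimal Rates; proof in Appendix D).** *For $K>1$ and $\kappa\ge\tau\ge\tau_0(K)$,*

$$\operatorname{rate}\big(\mathcal P(K,\kappa,\tau)\big)\asymp\kappa^{-2/3}\tau^{-1/3},\qquad\operatorname{rate}\big(\mathcal Q(K,\kappa,\tau)\big)\asymp(\kappa\tau)^{-1/2}.$$

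*If the supremum is restricted to $b=0$, or to $\rho\le1/2$, both rates are $O_K(1/\kappa)$.*

## 4 A Ratchet Made of Convex Losses

### 4.1 Overview

The layer has a fast block $Y\in\mathbb R^{2\times3}$, which sees large activations, and a slow column $z\in\mathbb R^2$, which sees an activation of size $\sqrt\sigma$. Since $z$ is weakly damped, it can orbit the minimizer.

The following heuristic, for constant $b$ and $\tau$, explains the design. The residual $z$ creates gradient noise, which keeps $|Y|\approx\sqrt h\,|z|$. We cut $n\approx h^{-1/2}$ shallow teeth into the level sets of the loss. They act as a gear between rotations of $z$ and of $Y$, and they exert a mean torque of size $n|Y|^2\approx\sqrt h\,|z|^2$ on $z$.

The orbit has frequency $\sqrt{h\sigma}$ and friction $\delta+\sigma$. The torque therefore wins if $h\sqrt\sigma\gg\delta+\sigma$. Some $\sigma$ satisfies this whenever $\delta\ll h^2$.

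### 4.2 Construction

Let $J$ be rotation by $\pi/2$ in $\mathbb R^2$, and set

$$\Omega=\begin{pmatrix}0&-1&0\\1&0&0\\0&0&0\end{pmatrix},\quad D=\frac1{\sqrt2}\begin{pmatrix}0&1&1\\1&0&0\\1&0&0\end{pmatrix},\quad B=-\frac5{2\sqrt2}\begin{pmatrix}0&\frac14&1\\\frac14&0&0\\1&0&0\end{pmatrix}.$$

Write $B(\varphi)=e^{\varphi\Omega}Be^{-\varphi\Omega}$, and define $D(\varphi)$ likewise. The $(1,2)$ component rotates with frequency two and the $(1,3)$ component with frequency one, so $B''(\varphi)=\frac52D(\varphi)$.

With probability $1-p$, the sample is $x=e_5$ with the square loss. With probability $p$, draw $\xi$ uniformly from the unit sphere of $\mathbb R^3$ and, independently, $\psi$ uniformly from $[0,2\pi]$. Then take

$$x=(\xi,\sqrt\sigma,0)/\sqrt{1+\sigma},\qquad\ell=\ell^0+\ell^1,$$

where, for $r=|r|(\cos\theta,\sin\theta)$,

$$\ell^0(r)=\tfrac12|r|^2\big(1+k|\xi_3|\cos(2\theta+\psi)\big),\qquad\ell^1(r)=\varepsilon n^{-2}|r|^2\,\xi^\top B(n\theta)\xi.\tag{2}$$

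The quadratic part $\ell^0$ makes the noise anisotropic, and $\ell^1$ supplies the teeth. Appendix C chooses $p,\sigma,k,\varepsilon,n$ and rescales the losses.

## 5 Results and Discussion

Table 1: Optimal worst-case steps per digit, for fixed $K>1$ and $\kappa\ge\tau\ge\tau_0(K)$.

| Method | Quadratic losses | General losses |
|---|---|---|
| SGD and heavy ball | $\kappa$ | $\kappa$ |
| Delta-rule momentum (1) | $\kappa^{1/2}\tau^{1/2}$ | $\kappa^{2/3}\tau^{1/3}$ |

The worst-case gain over classical momentum is $(\kappa/\tau)^{1/3}$. This gives a quantitative form to the proposal of Anonymous (2027) that the method helps more when activations are less isotropic. The gain requires a long memory, with $1-\rho\to0$.

The gap between the two columns holds for every $K>1$, however close to one. Tuning on quadratic models can therefore select unstable hyperparameters. Indeed, when $\kappa/\tau$ is large, the optimal quadratic tuning $h\asymp1/\tau$, $\delta\asymp(\kappa\tau)^{-1/2}$ satisfies the hypotheses of Theorem 2.

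## 6 Limitations

We do not treat Adam's denominator, schedules, mini-batches, label noise or several layers, and we do not optimize the dependence on $K$. The lower bound concerns recursion (1) and uses two outputs. The optimal exponent for scalar outputs remains open.

The losses (2) have Lipschitz gradients but are not twice differentiable at the origin. They are even functions, so symmetric mollification preserves the minimizer and the curvature bounds. A bound $\mathbb Ef(W_t)\le Ae^{-Rt}f(W_0)$ with common $A,R$ for all $C^\infty$ members of the class would pass to the limit. It therefore obeys the same restriction on $R$.

## 7 Summary and Conclusions

In the setting of Theorem 3, AXIOM's momentum needs $\Theta_K(\kappa^{2/3}\tau^{1/3})$ steps per digit. Its activation-dependent friction allows a polynomial speed-up over classical momentum. Full acceleration fails because a convex loss can convert sampling noise into motion of the slow weights.

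## Reproducibility Statement

The results are analytic, and Appendices A–D contain the proofs. Notation introduced within an appendix is local to it. Throughout, we translate so that $W^*=0$. A superscript $+$ denotes the next step, one-step expectations are conditional on the past, and $\Delta E=\mathbb EE^+-E$.

## A Convergence Analysis of the Stochastic System

### A.1 Preliminaries

Write $|V|_S^2=\langle V,VS\rangle$, $\Gamma=\delta I+b\Sigma$, $g=\nabla f(W)$ and $q=V(I-\Gamma)$. Then

$$V^+=q+e,\qquad e=-hg+\zeta,$$

where $\zeta$ is $-(bVx+hu)x^\top$ minus its mean.

The function $f$ is $1$-smooth and $1/K$-strongly convex in the norm $|\cdot|_\Sigma$. Since $|u|\le|Wx|$,

$$\mathbb E|\zeta|^2\le\mathcal S,\qquad\mathbb E|\zeta|_{\Sigma^{-1}}^2\le\tau\mathcal S,\qquad\mathcal S:=2b|V|_\Gamma^2+2h^2|W|_\Sigma^2.\tag{3}$$

Take $b=1/16$ and set $a=16h/b$, $\Psi=(\Gamma+aI)^{-1}$ and $\Phi=a\Psi=I-\Gamma\Psi$. Define

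$$E_0=hf(W)+\tfrac12|V|^2,\qquad E_1=hf(W+q\Psi)+\tfrac12|V|_\Phi^2,\qquad E_2=\langle W,q\rangle+\tfrac12|W|_\Gamma^2.$$

The energy $E_0$ and the cross term $E_2$ are standard for damped oscillators. The modified energy $E_1$ discounts velocity that friction is about to remove.

### A.2 Drift Inequalities

**Lemma 1.** *If $a,\delta\le1/2$ and $h\le1/(4K)$, then*

$$\begin{aligned}\Delta E_0&\le-\tfrac13|V|_\Gamma^2+2h^2|W|_\Sigma^2,\\\Delta E_1&\le-\tfrac13|V|_{\Phi\Gamma}^2+2a\tau|V|_\Gamma^2+32a\tau h^2|W|_\Sigma^2,\\\Delta E_2&\le-\tfrac h{2K}|W|_\Sigma^2+2|V|^2.\end{aligned}$$

*Proof.* Smoothness and $|q|^2\le|V|^2-|V|_\Gamma^2$ give

$$\Delta E_0\le-h^2|g|^2+\tfrac h2\mathbb E|q+e|_\Sigma^2-\tfrac12|V|_\Gamma^2+\tfrac12\mathbb E|e|^2\le-\big(\tfrac12-\tfrac hb\big)|V|_\Gamma^2+\mathcal S.$$

Since $h/b\le1/32$, the first claim follows.

For the second, put $X=W+q\Psi$, $\mathcal D=|V|_{\Phi\Gamma}^2$, $\mathcal G=h^2|g|_\Psi^2$ and $\mathcal N=\mathbb E|\zeta|_\Psi^2$. Direct substitution and $\Sigma\preceq\Gamma/b$ give

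$$X^+-X=(aq+(1+a)e)\Psi,\qquad|aq\Psi|_\Sigma^2\le\mathcal D/b,\qquad|e\Psi|_\Sigma^2\le|e|_\Psi^2/b.$$

Thus $\Delta E_1$ is at most the sum of the following four terms:

$$\begin{aligned}h\langle g,\mathbb E(X^+-X)\rangle&=h\langle g,q\Phi\rangle-(1+a)\mathcal G,\\h\langle\nabla f(X)-g,\mathbb E(X^+-X)\rangle&\le\tfrac h{ab}\sqrt{\mathcal D}\,(\sqrt{\mathcal D}+2\sqrt{\mathcal G})\le\tfrac1{16}(2\mathcal D+\mathcal G),\\\tfrac h2\mathbb E|X^+-X|_\Sigma^2&\le\tfrac a{16}\mathcal D+\tfrac a4(\mathcal G+\mathcal N),\\\tfrac12\Delta|V|_\Phi^2&\le-\tfrac12\mathcal D-h\langle g,q\Phi\rangle+\tfrac a2(\mathcal G+\mathcal N).\end{aligned}$$

The sum is at most $-\mathcal D/3+a\mathcal N$. By (3), $\mathcal N\le\tau\mathcal S/b$, which proves the second claim.

Finally, expanding $E_2^+$ gives an identity valid for all hyperparameters:

$$\Delta E_2=-h\langle W,g\rangle+\mathbb E|V^+|_{I-\Gamma/2}^2.\tag{4}$$

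The third claim follows from $\langle W,g\rangle\ge|W|_\Sigma^2/K$ and $|V^+|\le|V|+h|Wx|$. □

### A.3 Proof of Theorem 1

For a small constant $c_0$, choose

$$h=c_0(\tau^2\kappa)^{-1/3},\qquad\epsilon=200Ka\tau h,\qquad\delta=24\epsilon.$$

With implied constants independent of $c_0$, we have $a\tau\lesssim c_0$, $\delta\lesssim c_0h$ and $\delta^2\kappa\lesssim c_0^3h$. For small $c_0$, Lemma 1 applies and $\delta\le a$. Hence $\Phi\Gamma\succeq(\delta/2)I$.

Set

$$\mathcal L=E_1+9a\tau E_0+\epsilon E_2,\qquad Q=h|W|_\Sigma^2+|V|_\Phi^2+a\tau|V|^2.$$

Lemma 1 gives

$$\Delta\mathcal L\le-\tfrac16|V|_{\Phi\Gamma}^2-a\tau|V|_\Gamma^2-\tfrac{\epsilon h}{4K}|W|_\Sigma^2\le-c\,\delta Q.$$

Since $h|q\Psi|_\Sigma^2\le|V|_\Phi^2/16$, we have $E_1+9a\tau E_0\asymp Q$. Also $\Phi^{-1}\preceq(2\kappa+1/a)\Sigma$ and $\Gamma\preceq(\delta\kappa+1)\Sigma$, so

$$\epsilon|E_2|\le\epsilon\sqrt{2\kappa+1/a}\,|W|_\Sigma|V|_\Phi+\epsilon(\delta\kappa+1)|W|_\Sigma^2\lesssim c_0Q.$$

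Thus $\mathcal L\asymp Q$ for small $c_0$, and $\mathbb E\mathcal L_t\le(1-c\delta)^t\mathcal L_0$. The theorem follows from $hf(W)\lesssim\mathcal L$, $\mathcal L_0\lesssim hf(W_0)$ and $\delta\asymp\kappa^{-2/3}\tau^{-1/3}$. □

**Remark 1.** If $xx^\top$ and $ux^\top$ in (1) are replaced by their means, then $\mathcal N=0$. The same argument with $\mathcal L=E_1+\delta E_2/24$, $h=c_0$ and $\delta=c_0^2\kappa^{-1/2}$ gives a rate $\gtrsim\kappa^{-1/2}$ on the whole class.

## B Quadratic Losses

### B.1 An Accelerated Rate

**Lemma 2.** *Take $b=1/4$, $h=b/(2K\tau)$ and $\delta=\frac12(\kappa\tau)^{-1/2}$. On every problem in $\mathcal Q(K,\kappa,\tau)$, we have $\mathbb Ef(W_t)=O(e^{-c\delta t})$, with a prefactor depending on the problem and $W_0$.*

*Proof.* Let $G_tW=(\nabla^2\ell_t)Wx_tx_t^\top$, $X_tW=Wx_tx_t^\top$, $\Pi_t=(1-\delta)I-bX_t$ and $G=\mathbb EG_t$. Regard $\Sigma$ and $\Gamma=\delta I+b\Sigma$ as operators on matrices too. Since $G\succeq\Sigma/K$, both $\mathbb E|G_tq|_{G^{-1}}^2$ and $\mathbb E|X_tq|_{G^{-1}}^2$ are at most $K\tau|q|_\Sigma^2$.

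One step of (1) is a random linear map of $(W,V)$. Its adjoint is

$$(y,v)\mapsto(y-hG_tq,\ \Pi_tq),\qquad q=y+v.$$

Let $F_0=\frac12|y|_{G^{-1}}^2+\frac h2|v|^2$ and $F_1=\langle y,G^{-1}v\rangle$. Using $\Pi_t^2\preceq\Pi_t$, we obtain along the adjoint recursion

$$\begin{aligned}\Delta F_0&\le\tfrac12h^2K\tau|q|_\Sigma^2-\tfrac h2|q|_\Gamma^2-\tfrac h2|y|^2\le-\tfrac h4|q|_\Gamma^2-\tfrac h2|y|^2,\\\Delta F_1&\ge\tfrac12|y|_{G^{-1}}^2-\tfrac12|\Gamma q|_{G^{-1}}^2-h|q|^2-hbK\tau|q|_\Sigma^2\ge\tfrac12|y|_{G^{-1}}^2-C\tfrac h\delta|q|_\Gamma^2.\end{aligned}$$

The last step uses $|\Gamma q|_{G^{-1}}^2\le K(\delta\kappa+1)|q|_\Gamma^2$ and $\delta\kappa+1\lesssim h/\delta$.

Moreover, $\delta|F_1|\lesssim F_0$ because $\delta^2\kappa\asymp h$. For small $c$, the form $F=F_0-c\delta F_1$ is therefore equivalent to $F_0$ and satisfies $\Delta F\le-c'\delta F$. A product of i.i.d. maps and the product of their adjoints have the same expected squared Frobenius norm. This proves the lemma. □

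### B.2 Two Necessary Conditions

For $a>0$, consider

$$w_{t+1}=(2-\beta-a)w_t-(1-\beta)w_{t-1},\qquad w_{-1}=w_0=1.\tag{5}$$

Its characteristic polynomial $P$ has $P(1)=a$ and $P'(1)=a+\beta$. The initial vector is not an eigenvector of the $2\times2$ companion matrix, so it is cyclic. Hence the root of largest modulus governs the decay.

**Lemma 3.** *Let $\kappa\ge\tau\ge2$. If given hyperparameters have worst-case rate greater than $R\in(0,1]$ on $\mathcal Q(K,\kappa,\tau)$, then*

$$R\le2(\delta+1/\kappa),\qquad R\delta\le8h/\kappa.$$

*Proof.* Use the square loss and $x=(\kappa^{-1/2},\pm\sqrt{1-1/\kappa})$ with a fair sign. The mean of the first weight follows (5) with $a=h/\kappa$ and $\beta=\delta+b/\kappa$. By Jensen's inequality, both roots $z_1,z_2$ have modulus at most $e^{-R/2}$. Therefore $1-\beta\le e^{-R}\le1-R/2$, and

$$\frac{\delta\kappa}h\le\frac{P'(1)}{P(1)}=\sum_i\frac1{1-z_i}\le\frac8R.\qquad\square$$

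**Lemma 4.** *Let $\kappa\ge\tau\ge2$. There is $C_1=C_1(K)$ such that, if $h>C_1(\delta+b/\tau)$, then $\sum_t\mathbb Ef(W_t)=\infty$ for some $1\times2$ problem in $\mathcal Q(K,\kappa,\tau)$ and some $W_0$.*

*Proof.* Let $x=e_1$ with probability $1/\tau$, and $x=e_2$ otherwise. Independently, let the curvature of the loss be uniform on $\{1/K,1\}$, with mean $m$ and variance $s^2>0$.

The first weight follows (5), with $a=hm/\tau$ and $\beta=\delta+b/\tau$, plus martingale noise of conditional variance at least $h^2s^2w_t^2/\tau$. Suppose $S=\sum_t\mathbb Ew_t^2<\infty$. Then (5) is stable. By the variance formula for a second-order autoregression, its impulse response has squared $\ell_2$ norm

$$\frac{2-\beta}{a\beta(4-2\beta-a)}\ge\frac1{2a\beta}.$$

Orthogonality of the noise terms gives $S\ge1+\frac{hs^2}{2m\beta}S$. Thus $h<2\beta/s^2$. □

## C Instability of the Ratchet

This appendix proves Theorem 2. By Lemma 4 and $\delta\le ch$, we may assume $h\le2C_1b/\tau$.

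### C.1 Parameters and Dynamics

Let $k_0=(K-1)/(K+1)$ and $k=k_0/2$. We use two small constants. First $\varepsilon_0$ is fixed in terms of $K$, and then $\chi$ is chosen. **Implied constants in this appendix do not depend on $\chi$.**

Set

$$p=\frac1{\chi^4\tau},\qquad\sigma=\frac{\chi^4h^2}{p^2b}.$$

Choose the constants in Theorem 2 so that $\tau\ge\chi^{-5}$, $\chi^8\tau h^2\ge2/\kappa$ and $\delta\le\chi^8\tau h^2=pb\sigma$. Then $p\le\chi$, $\sigma\lesssim\chi^{12}$ and $p\sigma\ge2/\kappa$. The activations of Section 4.2 satisfy condition 3, because

$$\Sigma=\operatorname{diag}\Big(\frac p{3(1+\sigma)}I_3,\ \frac{p\sigma}{1+\sigma},\ 1-p\Big)\succeq\frac I\kappa,\qquad x^\top\Sigma^{-1}x\le\frac4p\le\tau.$$

We show below that $\|\nabla^2\ell-I\|\le k_0$ away from the origin. Dividing all losses by $1+k_0$ then puts the problem in $\mathcal P(K,\kappa,\tau)$.

From now on, $b$ and $h$ stand for $b/(1+\sigma)$ and $h/((1+\sigma)(1+k_0))$. Write

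$$W=\sqrt{1+\sigma}\,[\,Y,\ z/\sqrt\sigma,\ 0\,],\qquad V=\sqrt{1+\sigma}\,[\,U,\ s/\sqrt\sigma,\ 0\,].$$

Start from $Y_0=0$ and $z_0\ne0$. The fifth column stays zero.

Let $\iota$ be the indicator of $x\ne e_5$, let $u=\nabla\ell(z+Y\xi)$, and put $\Pi=(1-\delta)I-b\iota\xi\xi^\top$. Since $b\le1/(1+\sigma)\le1-\delta$, we have $0\preceq\Pi\preceq I$. Recursion (1) becomes

$$\begin{aligned}U^+&=U\Pi-\iota(bs+hu)\xi^\top,&Y^+&=Y+U^+,\\s^+&=(1-\delta)s-\iota\sigma\big(b(s+U\xi)+hu\big),&z^+&=z+s^+.\end{aligned}\tag{6}$$

Define the noise level and the scales of the fast block by

$$T=\frac h{pb},\qquad a=\frac{ph}3,\qquad\beta=\delta+\frac{pb}3,\qquad\omega^2=a+\beta^2,\qquad\nu=\frac{a\beta}{\omega^2}.$$

For the slow column, put $\omega_s^2=ph\sigma$ and $\beta_s=\delta+pb\sigma$. Finally, choose

$$\varepsilon=\varepsilon_0\beta/\omega,\qquad n=2\lceil\chi/\sqrt T\rceil.$$

We have $\beta\asymp pb$, $\nu\asymp p\min\{b,T\}$ and $\sigma\asymp\chi^4T^2b$. Substitution gives

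$$\begin{gathered}T\lesssim\chi^4,\qquad a/\beta\asymp pT,\qquad ph^2\asymp a\beta T,\qquad\nu\gtrsim h,\qquad a/\nu\lesssim p,\\1/n\lesssim\chi,\qquad n\sqrt T\asymp\chi,\qquad\varepsilon\gtrsim\varepsilon_0b,\qquad\omega_s\asymp\chi^2h\sqrt T,\qquad\beta_s/\omega_s\asymp\chi^2b\sqrt T.\end{gathered}\tag{7}$$

### C.2 Geometry of the Teeth

In the polar frame, the Hessian of $|r|^2G(\theta)$ is $\begin{pmatrix}2G&G'\\G'&2G+G''\end{pmatrix}$. Put $\hat e=Jr/|r|$. With absolute implied constants,

$$\begin{gathered}|\nabla\ell^1(r)|\lesssim\varepsilon|r|/n,\qquad\nabla^2\ell^1(r)=\tfrac52\varepsilon\,(\xi^\top D(n\theta)\xi)\,\hat e\hat e^\top+O(\varepsilon/n),\\\|\nabla^2\ell^1(r')-\nabla^2\ell^1(r)\|\lesssim\varepsilon n|r'-r|/|r|.\end{gathered}$$

In particular, $\|\nabla^2\ell-I\|\le k_0$ when $\varepsilon_0$ is small.

Averaging over $\xi$ and $\psi$ gives

$$\mathbb E\,\ell(z+Y\xi)=\tfrac12|z|^2+\tfrac16|Y|^2+\phi(z,Y),\qquad\phi(z,Y):=\mathbb E\,\ell^1(z+Y\xi).$$

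Let $F=3\nabla_Y\phi$. It is $O(\varepsilon)$-Lipschitz in $(z,Y)$, and $F(z,0)=0$ by the symmetry $\xi\mapsto-\xi$. For symmetric $S$,

$$\mathbb E[(\xi^\top S\xi)\,\xi\xi^\top]=\tfrac1{15}\big(2S+(\operatorname{tr}S)I\big).\tag{8}$$

For $z\ne0$, define $\mathcal D_zY=\hat e\hat e^\top YD(n\theta)$, with $\hat e$ and $\theta$ evaluated at $z$. Taylor's formula and (8) give

$$|F(z,Y)-\varepsilon\mathcal D_zY|\lesssim\varepsilon\big(|Y|/n+n|Y|^2/|z|\big).\tag{9}$$

The substitution $\xi'=e^{-n\varphi\Omega}\xi$ shows that $\phi$ is invariant under $(z,Y)\mapsto(e^{\varphi J}z,\ e^{\varphi J}Ye^{-n\varphi\Omega})$. Differentiating in $\varphi$ expresses the torque on $z$ as

$$\mathcal T:=\langle Jz,\nabla_z\phi\rangle=\tfrac n3\langle Y\Omega,F\rangle-\tfrac13\langle JY,F\rangle.\tag{10}$$

### C.3 Contraction of the Fast Block

Let $P=\beta Y+(1-\beta)U$, and define

$$H=|P|^2+2|U|^2+3a|Y|^2,\qquad\mathcal E=H/\omega^2\asymp|Y|^2+|U|^2/\omega^2.$$

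**Lemma 5.** *Suppose $U^+=U\Pi-aY+e$ and $Y^+=Y+U^+$, where $e$ may depend on the current sample. Then, with absolute constants,*

$$\mathbb E\mathcal E^+\le(1-c\nu)\mathcal E+C\nu\Big(\frac{\varepsilon_0^2|\mathbb Ee|^2}{a^2\varepsilon^2}+\frac{\mathbb E|e|^2}{a\beta}\Big).$$

*Proof.* We have $\mathbb E\Pi^2\preceq\mathbb E\Pi=(1-\beta)I$, so $U\Pi$ has variance at most $\beta|U|^2$. First let $e=0$, and put $X=(1-\beta)\langle U,Y\rangle$. Then

$$\begin{aligned}\Delta|P|^2&\le\beta|U|^2-2aX+(a^2-2a\beta)|Y|^2,\\\Delta|U|^2&\le-\beta|U|^2-2aX+a^2|Y|^2,\\\Delta|Y|^2&\le2|U|^2+2X+(2a^2-2a)|Y|^2.\end{aligned}$$

Since $a\le\beta/12$, it follows that

$$\Delta H\le-\tfrac\beta2|U|^2-2a\beta|Y|^2\le-\tfrac\beta4|U|^2-c\nu H.$$

A general $e$ shifts $(Y^+,U^+)$ by $(e,e)$. Split the unforced next state into its mean and its fluctuation. The shift then increases $\mathbb EH^+$ by at most

$$C\Big(\sqrt H\,|\mathbb Ee|+\sqrt\beta\,|U|\,(\mathbb E|e|^2)^{1/2}+\mathbb E|e|^2\Big).$$

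Young's inequality gives $\mathbb EH^+\le(1-c\nu)H+C(|\mathbb Ee|^2/\nu+\mathbb E|e|^2)$. Divide by $\omega^2$. □

In each application below, $\mathbb Ee$ contains a term of size $O(a\varepsilon|Y|)$ with an absolute constant. We fix $\varepsilon_0$ small enough to absorb these terms into the contraction.

Choose $N\asymp\nu^{-1}\log(1/\chi)$ so that the resulting contraction factors satisfy $(1-c\nu)^N\le\chi^2$. By (7), for small $\chi$,

$$aN\le1,\qquad N\omega_s\lesssim\chi\sqrt T.\tag{11}$$

### C.4 The Frozen System

Fix $z\ne0$. Let $(\tilde Y_j,\tilde U_j)$ start from zero and follow the recursion of Lemma 5 with

$$\tilde e=-a\varepsilon\mathcal D_z\tilde Y-h\iota\nabla\ell^0(z)\xi^\top.$$

For $z=0$, take the process to be zero, and interpret all terms containing it as zero.

**Lemma 6.** *For $j\le N$ we have $\mathbb E|\tilde Y_j|^4\lesssim T^2|z|^4$. Moreover, for small $\chi$,*

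$$\mathbb E\langle\tilde Y_N\Omega,\mathcal D_z\tilde Y_N\rangle\le-cT|z|^2.$$

*Proof.* The tangential row $y=\tilde Y^\top\hat e$ and its velocity $v$ satisfy

$$v^+=\Pi v+\zeta-aAy,\qquad y^+=y+v^+,$$

where

$$A=I+\varepsilon D(n\theta),\qquad\zeta=\iota hk|z||\xi_3|\sin(2\theta+\psi)\,\xi.$$

The radial row satisfies a recursion of the same form with $A=I$. In both rows, $\zeta$ is $\iota\xi$ times a scalar that is even in $\xi$ and bounded by $2h|z|$.

*Fourth moment.* Condition on the samples up to the signs of the vectors $\xi$. The matrices $\Pi$ are then fixed, and each row is a linear combination of independent fair signs.

Let $\Theta=4h^2|z|^2/b$. Suppose the conditional covariance of $((aA)^{1/2}y,v)$ is at most $\Theta'I$, where $\Theta'\ge\Theta$. The substep $v\mapsto\Pi v+\zeta$ preserves this bound, because $\Pi^2+b\iota\xi\xi^\top\preceq I$.

In an eigenbasis of $A$, the rest of the step has blocks $\begin{pmatrix}1-w^2&w\\-w&1\end{pmatrix}$ with $w^2\le2a$. Their norms are at most $1+4a$. By (11), the conditional second moment of $y_j$ is $O(\Theta/a)=O(T|z|^2)$. The fourth moment of a sum of vectors with independent fair signs is at most three times the square of its second moment. This proves the first claim.

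*Reduction to stationarity.* Lemma 5 gives $\mathbb E\mathcal E\lesssim T|z|^2$ at all times. It also shows that two solutions driven by the same samples contract in mean square. Starting in the remote past therefore produces a stationary solution. At time $N$, its mean squared distance from $\tilde Y_N$ is $O(\chi^2T|z|^2)$.

The quantity to be estimated is $y^\top\Omega D(n\theta)y$. Rotating $y$ and $\xi$ about the third axis reduces to $\theta=0$. It thus suffices to show that $\mathbb E\,y^\top\Omega Dy\le-cT|z|^2$ in stationarity.

*Stationary covariance.* The eigenvalues of $D$ are $d_0=0$ and $d_\pm=\pm1$, with eigenvectors

$$\mathbf u_0=(0,1,-1)/\sqrt2,\qquad\mathbf u_\pm=(\pm\sqrt2,1,1)/2.$$

Work in this basis, and put $a_i=a(1+\varepsilon d_i)$. For $i\ne j$, let

$$S=\mathbb Ey_iy_j,\qquad Q=\mathbb Ev_iv_j,\qquad P_1=\mathbb Ey_iv_j,\qquad P_2=\mathbb Ev_iy_j.$$

The innovation in $v^+$ is $(\Pi-\mathbb E\Pi)v+\zeta$. By (8) and parity in $\xi$, its $(i,j)$ covariance is $\Xi_{ij}+\mu Q$, where

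$$\Xi_{ij}=\Xi\,(\mathbf u_i)_3(\mathbf u_j)_3,\qquad\Xi=\frac{ph^2k^2|z|^2}{15},\qquad\mu=b^2\Big(\frac{2p}{15}-\frac{p^2}9\Big)\in\Big[0,\frac{2\beta}5\Big].$$

Stationarity gives

$$P_1+P_2=Q,\qquad\beta P_1=Q-a_jS,\qquad\beta P_2=Q-a_iS,$$

$$Q=(1-\beta)^2Q-(1-\beta)(a_iP_1+a_jP_2)+a_ia_jS+\Xi_{ij}+\mu Q.$$

The first line yields $Q=(a_i+a_j)S/(2-\beta)$. The second then yields $S=\Xi_{ij}/\Lambda_{ij}$, where

$$\Lambda_{ij}=c_1(a_i+a_j)-c_2(a_i+a_j)^2+c_3(a_i-a_j)^2,$$

$$c_1=\beta-\frac\mu{2-\beta},\qquad c_2=\frac\beta{4(2-\beta)},\qquad c_3=\frac{2-\beta}{4\beta}.$$

Each $\Lambda_{ij}$ is of order $a\beta$, since $a^2\varepsilon^2/\beta\le\varepsilon_0^2a\beta$. Summing $(\mathbf u_i^\top\Omega\mathbf u_j)(d_j-d_i)\,\Xi_{ij}/\Lambda_{ij}$ over the three unordered pairs gives

$$\mathbb E\,y^\top\Omega Dy=-\frac\Xi{4\sqrt2}\Big[\frac1{\Lambda_{0+}}+\frac1{\Lambda_{0-}}-\frac2{\Lambda_{+-}}\Big].$$

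Write $\Lambda_{0\pm}=\bar\Lambda\pm\Lambda'$. Then

$$\Lambda'=a\varepsilon(c_1-4ac_2)\asymp a\beta\varepsilon,\qquad\Lambda_{+-}-\bar\Lambda=(3c_3+c_2)a^2\varepsilon^2.$$

The bracket is therefore at least

$$\frac{2\Lambda'^2}{\bar\Lambda^3}+\frac{2(\Lambda_{+-}-\bar\Lambda)}{\bar\Lambda\Lambda_{+-}}\gtrsim\frac{\varepsilon^2}{a\beta}\Big(1+\frac a{\beta^2}\Big)=\frac{\varepsilon_0^2}{a\beta}.$$

By (7), $\Xi\asymp a\beta T|z|^2$, which completes the proof. □

### C.5 Completion of the Argument

Suppose that $\sum_t\mathbb Ef(W_t)<\infty$. Then all quadratic expressions in $(W_t,V_t)$ have summable expectations. Write

$$\mathsf S[X]=\sum_{t\ge0}\mathbb EX_t,\qquad Z=\mathsf S[|z|^2]\in(0,\infty).$$

We derive two incompatible estimates of the total torque $\mathsf S[\mathcal T]$.

**Step 1: a priori bounds.** Sum (4) in the original variables. There $I-\Gamma/2\succeq I/4$, and $E_2\ge0$ initially. Hence $\mathsf S[|V|^2]\lesssim h\,\mathsf S[|W|_\Sigma^2]$, and so

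$$\mathsf S[|s|^2]\lesssim\omega_s^2\big(Z+\mathsf S[|Y|^2]\big).$$

The fast block of (6) has the form in Lemma 5, with $e=aY-\iota(bs+hu)\xi^\top$. This forcing satisfies

$$\mathbb Ee=-aF,\qquad\frac{\mathbb E|e|^2}{a\beta}\lesssim T\big(|z|^2+|Y|^2+|s|^2/h^2\big).$$

After absorbing the terms in $Y$,

$$\mathbb E\mathcal E^+\le(1-c\nu)\mathcal E+C\nu T\big(|z|^2+|s|^2/h^2\big).\tag{12}$$

Sum (12), using $\mathcal E_0=0$ and $\omega_s^2/h^2\asymp\chi^4T$. We obtain

$$\mathsf S[\mathcal E]\lesssim TZ,\qquad\mathsf S[|s|^2]\lesssim\omega_s^2Z.\tag{13}$$

Telescoping $\mathbb E|z_t|^2$ from infinity and applying Cauchy–Schwarz gives $\sup_t\mathbb E|z_t|^2\lesssim\omega_sZ$. Summing (12) over $t<N$ and using (11) then gives

$$\sum_{t<N}\mathbb E|Y_t|^2\lesssim\chi TZ.\tag{14}$$

**Step 2: friction can balance only a small torque.** Let $L=\langle Jz,s\rangle$. Since $L^+=\langle Jz,s^+\rangle$, recursion (6) gives

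$$\mathbb EL^+=(1-\beta_s)L-\omega_s^2\mathcal T.$$

As $L_0=0$, summation yields $\omega_s^2\mathsf S[\mathcal T]=-\beta_s\mathsf S[L]$. By (13), Cauchy–Schwarz and (7),

$$|\mathsf S[\mathcal T]|\lesssim(\beta_s/\omega_s)Z\lesssim\chi^2b\sqrt T\,Z.\tag{15}$$

**Step 3: comparison with the frozen system.** For each $t$, run the frozen system with $z=z_t$ on the samples $t,t+1,\dots$. Put

$$\mathcal R_j=|z_{t+j}-z_t|+|\tilde Y_j|/n+n|\tilde Y_j|^2/|z_t|.$$

For $j\le N$, Lemma 6, (7), (11) and (13) give

$$\sum_t\mathbb E\mathcal R_j^2\lesssim\big(N^2\omega_s^2+T/n^2+n^2T^2\big)Z\lesssim\chi^2TZ.$$

By (9) and the Lipschitz bound on $F$,

$$|F(z_{t+j},Y_{t+j})-\varepsilon\mathcal D_{z_t}\tilde Y_j|\lesssim\varepsilon\big(|Y_{t+j}-\tilde Y_j|+\mathcal R_j\big).\tag{16}$$

The difference of the two fast processes obeys Lemma 5 with forcing $e-\tilde e$. The conditional mean of this forcing is $-a$ times the difference in (16). Its conditional second moment satisfies

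$$\frac{\mathbb E|e-\tilde e|^2}{a\beta}\lesssim T\Big(|Y_{t+j}|^2+|\tilde Y_j|^2+\mathcal R_j^2+\frac{|z_t|^2}{n^2}+\frac{|s_{t+j}|^2}{h^2}\Big).$$

The expectations of the right side sum over $t$ to $O(\chi^2TZ)$.

Let $m_j=\sum_t\mathbb E\,\mathcal E(Y_{t+j}-\tilde Y_j,\ U_{t+j}-\tilde U_j)$. Then $m_0\lesssim TZ$ by (13), and for $j<N$,

$$m_{j+1}\le(1-c\nu)m_j+C\nu\chi^2TZ.$$

Hence $m_N\lesssim\chi^2TZ$.

**Step 4: the torque is large.** Apply Cauchy–Schwarz, (16) and the bound on $m_N$ to times $t\ge N$. Apply (14) and $|F|\lesssim\varepsilon|Y|$ to earlier times. By Lemma 6,

$$\mathsf S[\langle Y\Omega,F\rangle]=\varepsilon\sum_t\mathbb E\langle\tilde Y_N\Omega,\mathcal D_{z_t}\tilde Y_N\rangle+O(\varepsilon\chi TZ)\le-(c-C\chi)\,\varepsilon TZ.$$

Also $|\mathsf S[\langle JY,F\rangle]|\lesssim\varepsilon TZ$. For small $\chi$, (10) and (7) therefore give

$$|\mathsf S[\mathcal T]|\gtrsim n\varepsilon TZ\gtrsim\chi\,b\sqrt T\,Z.$$

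This contradicts (15) once $\chi$ is small enough in terms of $K$. Theorem 2 follows. □

## D Optimal Rates

Theorem 1 and Lemma 2 show that the two rates in Theorem 3 are attained. For the converses, suppose that given hyperparameters have worst-case rate greater than $R$. It suffices to treat $R\le1$, since the bounds below exclude $R=1$ when $\tau_0$ is large.

If $R<4/\kappa$, there is nothing to prove. Otherwise Lemma 3 gives $R\le4\delta$, and hence

$$R\le\frac{8h}{\delta\kappa},\qquad R^2\le\frac{32h}\kappa,\qquad R^3\le\frac{256h^2}{\delta\kappa^2}.\tag{17}$$

**Quadratic losses.** A positive rate implies summability, so Lemma 4 gives $h\le C_1(\delta+b/\tau)$. If $b/\tau\le\delta$, the first bound in (17) gives $R\lesssim1/\kappa$. This case includes $b=0$ and $\rho\le1/2$. Otherwise $h\lesssim1/\tau$, and the second bound gives $R\lesssim(\kappa\tau)^{-1/2}$.

**General losses.** The hypotheses of Theorem 2 must fail, which leaves three cases.

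- If $\tau h^2<C/\kappa$, the second bound gives $R\lesssim\kappa^{-3/4}\tau^{-1/4}$.
- If $\delta>ch$, the first bound gives $R\lesssim1/\kappa$.
- If $\delta>c\tau h^2$, the third bound gives $R\lesssim\kappa^{-2/3}\tau^{-1/3}$.

Since $\tau\le\kappa$, each case gives $R\lesssim\kappa^{-2/3}\tau^{-1/3}$. This proves Theorem 3. □
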